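\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SP}{\operatorname{SP}}
\newcommand{\poly}{\operatorname{poly}(k)}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{When Survey Propagation Computes the True Marginals\\ of the Extended Markov Random Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maneva, Mossel and Wainwright proved that the survey propagation algorithm $\SP(\rho)$ coincides with belief propagation on a Markov random field (MRF) over partial assignments, provided that the initial messages obey a linear restriction. Their theorem identifies two recursions, and leaves open whether either one finds the marginals of the MRF. We settle this question for random $k$-SAT with fixed $\rho\in(0,1)$ and large $k$, at all clause densities $\alpha\le 2^k$ outside two narrow windows. Belief propagation, started from a suitable constant message, converges to the true marginals. When $\alpha$ is below $2^k(\log 2)/k$ or above the clustering density $2^k(\log k)/k$, the true marginals themselves obey the restriction, and $\SP(\rho)$ computes them. Between these densities the restriction is false, and no messages that obey it yield the marginals.
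\end{abstract}

\section{Introduction}

Random $k$-SAT is a standard test case for algorithms that solve constraint satisfaction problems. In experiments near the satisfiability threshold, the most successful methods are built on the survey propagation algorithm of M\'ezard, Parisi and Zecchina~\cite{MPZ}. That algorithm is the endpoint $\rho=1$ of a family $\SP(\rho)$, whose other endpoint is belief propagation (BP) on the uniform distribution over satisfying assignments~\cite{BMZ}.

Maneva, Mossel and Wainwright~\cite{MMW} attached a probability distribution to every member of this family. Their \emph{extended MRF} lives on assignments in $\{0,1,*\}^n$, and its BP messages are triples $(M^s,M^u,M^*)$. Their main theorem says that if the messages are initialized with
\begin{equation}\label{eq:restr}
M^u=M^*\qquad\text{on every edge},
\end{equation}
then BP performs the $\SP(\rho)$ updates. This suggests that $\SP(\rho)$ estimates the marginals of the extended MRF. Two gaps separate the theorem from that conclusion. First, BP need not be accurate on a graph with cycles; when it is accurate here is one of the two questions with which~\cite{MMW} closes. Second, the messages that describe the true marginals need not satisfy~\eqref{eq:restr}.

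\subsection{Our contributions}

We resolve both points for large $k$. Theorem~\ref{thm:main} strengthens the conclusion ``$\SP(\rho)$ is BP on the extended MRF'' to ``$\SP(\rho)$ computes the marginals of the extended MRF,'' and finds, to first order in $k$, the densities $\alpha\le2^k$ at which the stronger conclusion holds. These include the clustered regime, for which survey propagation was designed. The error tends to zero at \emph{fixed} $k$ as the number of variables and then the number of iterations grow.

Restriction~\eqref{eq:restr} thus turns from a hypothesis on the algorithm into a property of the MRF, and this property has two phase transitions. It holds at low density, fails from about $2^k(\log2)/k$, and holds again from about $2^k(\log k)/k$. In the middle range BP is still exact, but at a fixed point that survey propagation cannot represent.

\subsection{Organization}

\begin{itemize}
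\item Section~\ref{sec:back} defines the extended MRF and its BP updates.
\item Section~\ref{sec:main} states the main theorem and locates the two transitions.
\item Section~\ref{sec:rough} describes the MRF up to errors that are small in $k$.
\item Section~\ref{sec:indep} deduces that typical variables are asymptotically independent.
\item Section~\ref{sec:tree} identifies the marginals and completes the proof.
\item Section~\ref{sec:conc} lists open questions. Three lemmas are proved in the appendices.
\end{itemize}

\subsection{Previous work}

The case $\rho=1$ of the equivalence was found independently by Braunstein and Zecchina~\cite{BZ}. Tu, Mao and Zhao~\cite{TMZ} studied its extension to other constraints and stressed the role of~\eqref{eq:restr}, which they call state decoupling. Chieu and Lee~\cite{CL} treated weighted MAX-SAT. These works compare update rules. Comparisons with the true marginals have been experimental~\cite{MMW,KSS}, and we know of no earlier theorem that identifies those marginals for $\rho>0$ in the clustered regime. First moments of partial assignments were computed in~\cite{KSS,MS}. The work confirming the threshold predicted by survey propagation~\cite{CP,DSS,Thr} addresses a different question. In particular, \cite{CP,DSS} count only partial assignments with very few stars, which do not dominate the MRF studied here.

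Much more is known for $\rho=0$. Montanari and Shah~\cite{MoSh} treated the uniqueness regime. Coja-Oghlan, M\"uller and Ravelomanana~\cite{CMR} proved that BP is accurate at positive temperature if one assumes asymptotic independence. We follow their plan of combining a rough second moment bound with a contraction on the limiting tree. Recently He, Li and Yang~\cite{HLY} proved asymptotic independence and local convergence for uniform solutions up to condensation. They too use an overlap bound that survives deletions, and a first-crossing argument for the expected logarithm of the partition function. Wang, Yin, Yu and Zhang~\cite{WYYZ} combine the pinning lemma with a Hellinger contraction for marginals; our Section~\ref{sec:indep} uses the same two tools, but contracts the law of the pinned variables. The cavity method and the use of small external fields are standard~\cite{Tal}.

Three features distinguish $\rho>0$. The weight of a variable depends on the formula, the number of stars jumps as the density grows, and in the clustered regime the tree recursion is \emph{expanding} at the relevant fixed point.

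\section{Background and problem set-up}\label{sec:back}

\subsection{Partial assignments and the extended MRF}

The random formula $\phi$ has $n$ variables and a Poisson$(\alpha n)$ number of independent clauses, each uniform among the clauses on $k$ distinct variables. We put
\[
L:=k\alpha/2^k,\qquad d:=k\alpha/2,
\]
so that a literal occurs in $d$ clauses on average.

Under $x\in\{0,1,*\}^n$, a literal is true, false or a star. A clause is \emph{invalid} if all its literals are false, or if one is a star and the rest are false. A clause \emph{constrains} a variable if the literal of that variable is true and the rest are false. Let $n_*(x)$ count the stars, $n_o(x)$ the other variables that no clause constrains, and $n_\times(x)$ the invalid clauses. The extended MRF with parameter $\rho$ is
\[
p_W(x)\;\propto\;\rho^{n_*(x)}(1-\rho)^{n_o(x)}\,\mathbf 1[n_\times(x)=0].
\]
It is defined for every formula, since the all-$*$ assignment has positive weight.

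The \emph{state} of a literal is one of $T_c,T_o,*,F_o,F_c$. The letter gives its value, and the subscript says whether its variable is constrained. By the \emph{marginal} of a literal we mean the law of its state, and the marginal $p_{W,i}$ of variable $i$ is that of its positive literal. Define three functions of a state by
\[
f^u:=\mathbf 1[\text{false}],\qquad f^*:=1-f^u,\qquad f^s:=\mathbf 1[T_c]+\mathbf 1[T_o]/(1-\rho).
\]
For a law $m$ on states, let $R^u,R^*,R^s$ be their means, and write
\begin{equation}\label{eq:pg}
p(m):=R^u,\qquad g(m):=R^s-R^*=\tfrac{\rho}{1-\rho}\,m(T_o)-m(*).
\end{equation}

\subsection{Belief propagation and survey propagation}

We write the BP updates of \cite[Section 3.3]{MMW} in logarithmic coordinates. A message from a clause to a variable is recorded as
\[
\zeta=\Big(\log\frac{M^s+M^*}{M^*},\ \log\frac{M^u}{M^*}\Big)\in[0,\infty)\times\mathbb R .
\]

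\paragraph{Variables:} Given a literal $\ell$, let $z=(A,B)$ be the sum of the messages from clauses containing $\ell$, and $z'=(A',B')$ the sum from clauses containing its negation. The \emph{field} of $\ell$ is the law on $(T_c,T_o,*,F_o,F_c)$ given by
\begin{equation}\label{eq:field}
F(z,z')\;\propto\;\big(e^{B'}(e^{A}-1),\ (1-\rho)e^{B'},\ \rho,\ (1-\rho)e^{B},\ e^{B}(e^{A'}-1)\big).
\end{equation}
The message to a clause is the field computed without that clause.

\paragraph{Clauses:} Given laws $m_1,\dots,m_{k-1}$ for the other literals of a clause, put
\[
\Psi^*:=1-\prod_j p(m_j),\qquad \Psi^u:=\Psi^*+\sum_j g(m_j)\prod_{i\ne j}p(m_i).
\]
The outgoing message has $(M^s,M^u,M^*)=(1-\Psi^*,\Psi^u,\Psi^*)$, that is,
\[
\zeta=\Gamma(m_1,\dots,m_{k-1}):=(-\log\Psi^*,\ \log\Psi^u-\log\Psi^*).
\]
All messages are updated in parallel. Restriction~\eqref{eq:restr} says that every second coordinate is zero.

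\begin{theorem}[{\cite[Theorem 3]{MMW}}]\label{thm:mmw}
The BP updates preserve~\eqref{eq:restr}. Under this restriction, the numbers $\eta=M^s/(M^s+M^*)$ follow the $\SP(\rho)$ updates.
\end{theorem}

For $a\in\{u,*\}$, the number $\Psi^a$ is the mean, under independent states, of a function $\psi^a$ with values in $\{0,1,1/(1-\rho)\}$. This function equals $1$ if two literals are not false, and is at least $1$ if some literal is true. For a set of at least two of the arguments, put $\omega:=\sum_j\prod_{i\neq j}p(m_i)$, with both indices in that set. This bounds the probability that at most one literal of the set is not false. Hence, for a constant $C=C(\rho)$,
\begin{equation}\label{eq:psi}
R_1^*R_2^*\le\Psi^a\le C,\qquad |\Psi^a-1|\le C\omega,\qquad
\Psi^a\text{ is $C\omega$-Lipschitz in each $m_j$ outside the set.}
\end{equation}

\subsection{Conventions}

We fix $\rho\in(0,1)$ and $\epsilon\in(0,1/2)$, and take $k$ large. Constants $C,c>0$ depend only on $\rho$ and $\epsilon$, and $\poly$ means $Ck^C$. A quantity is \emph{negligible} if it is at most $e^{-ck}$; the letter $\xi$ denotes such a quantity, and may change from line to line. We write $o_k(1)$ for $k\to\infty$, and $o(1)$ for $n\to\infty$ with $k$ and $\alpha$ fixed. An event has \emph{overwhelming probability} if its failure probability decays faster than every power of $n$. The symbol $\avg_\ell$ is the average over all literals, and $H$ is the binary entropy in natural units.

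\section{Survey propagation as exact marginalization}\label{sec:main}

\subsection{Main result}

Consider the three ranges
\[
\text{(I)}\ \ 0<L\le\log2-\epsilon,\qquad
\text{(II)}\ \ \log 2+\epsilon\le L\le(1-\epsilon)\log k,\qquad
\text{(III)}\ \ (1+\epsilon)\log k\le L\le k .
\]
For a collection of fields $F=(F_i)$, let $\Err(F):=\frac1n\sum_i\|F_i-p_{W,i}\|_1$.

\begin{theorem}\label{thm:main}
For every $\rho\in(0,1)$ and $\epsilon\in(0,1/2)$ there is a $k_0$ such that the following hold for $k\ge k_0$.
\begin{enumerate}
\item[(a)] In each of the three ranges there is a message $\zeta^0$, depending only on $(k,\alpha,\rho)$, such that the fields $F^t$ obtained after $t$ rounds of BP, started from $\zeta^0$ on every edge, satisfy
\[
\limsup_{n\to\infty}\E\,\Err(F^t)\le2^{-t}\qquad\text{for all }t\ge0 .
\]
\item[(b)] In ranges (I) and (III), the true marginals satisfy $\avg_\ell|R^s_\ell-R^*_\ell|\to0$ in probability, and $\zeta^0$ can be chosen to satisfy~\eqref{eq:restr}. The algorithm in (a) is then $\SP(\rho)$.
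\item[(c)] In range (II), with probability tending to one, every collection of messages satisfying~\eqref{eq:restr} gives fields with $\Err(F)\ge1/k$. This applies to $\SP(\rho)$ with any initialization and any number of rounds.
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item The identity $R^s=R^*$ in part (b) is restriction~\eqref{eq:restr} as seen from the variables: it makes $\Psi^u=\Psi^*$.
\item Range (III) begins where the solutions are known to shatter~\cite{AC}, and extends past the satisfiability threshold, which is below $L=k\log2$. The fixed point there has about $(1/k)\log(L/\log k)$ stars per variable and is unstable, so $\zeta^0$ must be tuned. We make no claim about random initial messages.
\item The other closing question of~\cite{MMW} is whether the marginals are informative about solutions. In range (III), with probability tending to one, only an exponentially small part of $p_W$ lies below a satisfying assignment in the partial order of~\cite{MMW}. Indeed, by \cite[Theorem 6]{MMW} the weight of that part is at most the number of solutions, whose mean is $e^{n(\log2-L/k)}$. By Lemma~\ref{lem:s} and Proposition~\ref{prop:rough} below, the total weight is at least $e^{n(\log 2-(1-c)L/k)}$.
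\end{enumerate}

\subsection{The first moment and the three ranges}\label{sec:first}

Fix $x$ with $\sigma n$ stars. The clauses that constrain a given non-star variable, and the invalid clauses, have Poisson counts with respective means $\lambda+O(1/n)$ and $n\iota+O(1)$, where
\[
\lambda(\sigma):=L(1-\sigma)^{k-1},\qquad \iota(\sigma):=(1-\sigma)\lambda/k+2\sigma\lambda .
\]
These counts involve disjoint sets of clauses, so they are all independent. The expected total weight of such $x$ is therefore $e^{ns(\sigma)+o(n)}$, where
\[
s(\sigma):=H(\sigma)+\sigma\log\rho+(1-\sigma)\log(2-2\rho e^{-\lambda})-\iota(\sigma).
\]
With $q:=\sigma/(1-\sigma)$ and $\tau=\tau(\lambda):=\rho/(2e^\lambda-2\rho)$, differentiation gives
\begin{equation}\label{eq:sprime}
s'(\sigma)=\log(\tau/q)-2(k-1)\lambda(\tau-q).
\end{equation}
Every solution of $q=\tau$ is a critical point, and these solutions correspond to~\eqref{eq:restr}. The transitions occur because the maximum can lie at a critical point of another kind. Hats denote values at the maximizer.

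\begin{lemma}\label{lem:s}
In each range there is a critical point $\hat\sigma$ with $s(\sigma)\le\hat s-c(\sigma-\hat\sigma)^2/k$ for all $\sigma\in[0,1]$. Moreover:
\begin{enumerate}
\item[(I)] $\hat q=\hat\tau$, and $\hat\lambda$ is negligible.
\item[(II)] $\hat\sigma\le\exp(-k^{\epsilon/2})$.
\item[(III)] $\hat q=\hat\tau$, and up to factors $1+o_k(1)$,
\[
\hat\lambda=\log k,\qquad k\hat\sigma=\log(L/\log k),\qquad k(\log2-\hat s)=\big(1+\log(L/\log k)\big)\log k .
\]
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:s}. \end{proof}

Put $\hat z:=(\hat\lambda,\hat B)$ with $\hat B:=\log(\hat\tau/\hat q)$. The law $F(\hat z,\hat z)$ has $p=\hat p:=(1-\hat\sigma)/2$ and $g=\hat g:=(1-\hat\sigma)(\hat\tau-\hat q)$. Let $\Gamma_0:=(1-\Psi^*,\Psi^u-\Psi^*)$ be the first-order part of $\Gamma$, and define
\[
G(z):=d\,\Gamma_0\big(F(z,z),\dots,F(z,z)\big).
\]
For $z=(A,B)$, the odds of a star under $F(z,z)$ are $q=\tau(A)e^{-B}$. With $\lambda=L(1+q)^{1-k}$, we get $G(z)=(\lambda,\,2(k-1)\lambda(\tau(A)-q))$. Thus $G(\hat z)=\hat z$ by~\eqref{eq:sprime}. Writing $\gamma:=(k-1)\lambda\sigma$ and $\chi:=e^\lambda/(e^\lambda-\rho)\in[1,C]$, the Jacobian of $G$ at $\hat z$ is
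\[
\cA=\begin{pmatrix}\hat\chi\hat\gamma&\hat\gamma\\ \hat\chi\hat B\big((k-1)\hat\sigma-1\big)\ &\ (k-1)\hat\sigma\hat B+2\hat\gamma/(1-\hat\sigma)\end{pmatrix}.
\]
By Lemma~\ref{lem:s}, this matrix is negligible in range (I). In range (II) every entry but the lower left one is at most $\poly\exp(-k^{\epsilon/2})$, so $\|\cA^2\|=o_k(1)$. In range (III) it is upper triangular with diagonal entries at least $3$. In all cases
\begin{equation}\label{eq:A}
|\hat z|,\ \ \|\cA\|,\ \ \|(\mathrm{Id}-\cA)^{-1}\|\ \le\ \poly .
\end{equation}

We record one more estimate. Suppose that $\omega$ is formed from at least $k-4$ independent random arguments, each with $\E|p(m_i)-\hat p|\le\xi$. Then $\E\,p(m_i)^{10}\le2^{-10}+10\xi$, and so
\begin{equation}\label{eq:omega}
(\E\,\omega^{10})^{1/10}\le Ck2^{-k}.
\end{equation}

\section{Rough estimates for random formulas}\label{sec:rough}

\subsection{Soft weights and flat measures}

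To obtain concentration, we replace the hard constraints by a penalty $\beta:=n^{1/4}$. Call a weight \emph{admissible} if it has the form
\[
\mathsf a(n_*)\,\mathsf b(n_*)^{n_o}\,e^{-\beta n_\times}
\]
for deterministic functions $\mathsf a\ge0$, not identically zero, and $\mathsf b\in[(1-\rho)/2,1]$. Adding a clause $c$ multiplies such a weight by a factor $\psi_c(x)\in[e^{-\beta},C]$. This factor is $1$ unless $c$ is \emph{critical} for $x$, meaning that at least $k-1$ of its literals are false.

We need two examples. Let $w:=\rho^{n_*}(1-\rho)^{n_o}e^{-\beta n_\times}$. For $h\in\mathbb R^2$ with $|h|\le2n^{-1/4}$, the weight $w\,e^{h_1n_*+h_2n_o}$ is admissible for large $n$. We denote its total by $Z_h$ and its normalization by $\mu_h$. Next, give the clauses independent uniform arrival times in $[0,1]$, and let $\phi_t$ be the formula at time $t$. By the independence noted in Section~\ref{sec:first}, the weight $w_t(x):=\E[w(x)\mid\phi_t]$ is admissible on $\phi_t$, with $\mathsf b=1-\rho e^{-(1-t)(\lambda+O(1/n))}$.

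Let $r(x)=(1-n_*(x)/n)/2$ be the fraction of literals false in $x$, and $r(x,x')$ the fraction false in both $x$ and $x'$.

\begin{definition}
A measure is \emph{$\delta$-flat} if two independent samples satisfy $|r(x)-\hat p|\le\delta$ and $r(x,x')\le\hat p^2+\delta$ with probability at least $1-e^{-\sqrt n}$.
\end{definition}

Let $\nu$ be a probability measure with density at most $\exp(n^{1/3})$ with respect to a $\delta$-flat measure. Expanding the square shows that
\begin{equation}\label{eq:flat}
\avg_\ell\big(\nu(\ell\text{ false})-\hat p\big)^2\le2\delta+o(1).
\end{equation}
Call $\ell$ \emph{good} for $\nu$ if $\nu(\ell\text{ false})\le3/4$. When $\delta=2^{-12}$, all but a $2^{-6}$ fraction of the literals are good. Among eight good literals, at least two are not false on average, so at least two are not false with probability at least $1/7$. Hence, for a uniform clause $c$, even given any three of its literals,
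\begin{equation}\label{eq:good}
\Pr\nolimits_c\big[\nu(\psi_c)<1/7\big]\le\poly\,2^{-6k}.
\end{equation}

\begin{lemma}\label{lem:pairs}
There is a negligible $\xi_0$ with the following property. Let $x$ and $x'$ range over the assignments with $\sigma n$ and $\sigma'n$ stars, where $\sigma$ and $\sigma'$ are at negligible distance from $\hat\sigma$. Then for fixed $\delta\in(0,1)$, uniformly in $t,\sigma,\sigma'$,
\[
\E\sum_{x,x'}w_t(x)w_t(x')\,\mathbf 1\big[r(x,x')>r(x)r(x')+\delta\big]\le e^{n(2\hat s-c\delta^2+\xi_0)+o(n)} .
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $\mu$ be a normalized admissible weight on $\phi_t$ that is $2^{-12}$-flat with overwhelming probability. For fixed $j$, large $n$, and any $j$ literals on distinct variables, the random variable $-\log\mu(\text{none of them is false})$ has $L^5$ norm at most $Cjk2^k$. The bound is uniform over families for which the hypothesis is uniform.
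\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rough}.

\subsection{Localization}

\begin{proposition}\label{prop:rough}
There is a negligible $\delta$ such that, with overwhelming probability, $Z_0\ge e^{n(\hat s-\delta)}$, every $\mu_h$ is $\delta$-flat, and the marginals of every $\mu_h$ satisfy $|\avg_\ell g-\hat g|\le\delta$. Moreover $\E\|\mu_0-p_W\|_1\to0$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} Let $Y_t$ be the sum of $w_t(x)$ over the $x$ with $\lfloor\hat\sigma n\rfloor$ stars, and let $\nu_t$ be the corresponding probability measure. Then $Y_t$ is a martingale with mean $e^{n\hat s+o(n)}$. The arrival of a clause $c$ multiplies it by $y=\nu_t(\psi_c)$, so between arrivals its logarithm has derivative $-\alpha n\,\E_c(y-1)$. Therefore $\Theta(t):=(\log\E Y_t-\E\log Y_t)/n$ satisfies
\[
\Theta(0)=0,\qquad\Theta'(t)=\alpha\,\E[y-1-\log y].
\]
One clause changes $\log Y_t$ by at most $\beta$. By Azuma's inequality and the Poisson tail bound, $\log Y_t$ is within $n^{0.9}$ of its mean with overwhelming probability.

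For $\delta=2^{-13}$, the bound of Lemma~\ref{lem:pairs} is at most $e^{n(2\hat s-c_0)}$ for some $c_0=c_0(\rho,\epsilon)>0$. Suppose that $\Theta(t)\le c_0/8$. Markov's inequality then shows that $\nu_t$ is $2^{-12}$-flat with overwhelming probability, uniformly in such $t$. We use this to bound $\Theta'(t)$.

If $y\ge1/7$, then $y-1-\log y\le C\nu_t(c\text{ critical})^2$. A clause critical for two samples has $k-2$ literals false in both, so this case contributes at most $C\alpha k^2(1/4+2^{-12})^{k-2}+o(1)$. If $y<1/7$, then $y-1-\log y$ is at most $-\log\nu_t(\text{the first two literals of $c$ are not false})$, and also at most $\beta$. By~\eqref{eq:good} and Lemma~\ref{lem:tail}, this case contributes at most $\alpha\poly2^{-5k}+o(1)$.

Since $\alpha\le2^k$, we have $\Theta'(t)\le\xi+o(1)$ whenever $\Theta(t)\le c_0/8$. By continuity, $\Theta(1)\le\xi+o(1)$. Enlarging $\xi_0$, we obtain $Z_0\ge Y_1\ge e^{n(\hat s-\xi_0)}$ with overwhelming probability.

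\emph{Typical configurations.} Put $\delta_0=k\sqrt{\xi_0}$. By Lemma~\ref{lem:s}, the $x$ with $|n_*/n-\hat\sigma|>\delta_0$ have expected weight at most $e^{n(\hat s-ck\xi_0)+o(n)}$. When the law of $\phi$ is tilted by $w(x)$, the count $n_o(x)$ is binomial with $n-n_*$ trials and parameter $(1-\rho)/(e^\lambda-\rho)+o(1)$. By Hoeffding's inequality, the same bound holds for the weight of the $x$ for which $n_o$ is more than $\delta_0n$ from this mean. Lemma~\ref{lem:pairs} with $\delta_0$ handles the remaining pairs. By Markov's inequality, all these exceptional sets have $\mu_0$-probability $e^{-\Omega(n)}$ with overwhelming probability. Passing to $\mu_h$ changes probabilities by a factor $e^{O(n^{3/4})}$. Finally, $\avg_\ell g$ is the mean of $\frac{\rho}{1-\rho}\frac{n_o}{2n}-\frac{n_*}n$. The first assertions follow with $\delta=\poly\delta_0$.

\emph{Hard constraints.} Let $c$ be a fresh uniform clause. By the Mecke formula for Poisson processes,
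\[
\E\,\mu_0(n_\times)=\alpha n\,\E\,\frac{e^{-\beta}\mu_0(c\text{ invalid})}{\mu_0(\psi_c)}
\le\alpha n\Big(e^{-\beta/2}+\Pr\big[\mu_0(\psi_c)\le e^{-\beta/2}\big]\Big),
\]
because the ratio is at most $1$. By Lemma~\ref{lem:tail} with $j=2$, this is $O(n\beta^{-5})=o(1)$. Conditioning $\mu_0$ on $n_\times=0$ gives $p_W$.
\end{proof}

\section{Asymptotic independence}\label{sec:indep}

The errors in Proposition~\ref{prop:rough} do not vanish with $n$. We now show that correlations nevertheless do.

Call a sequence $h=h_n$ with $|h_n|\le2n^{-1/4}$ \emph{regular} if the variances of $n_*/n$ and $n_o/n$ under $\mu_h$ tend to zero in expectation. Let $\mu^{(j)}$ be the measure $\mu_h$ of the formula obtained by deleting $j$ given variables and all clauses that meet them.

\begin{proposition}\label{prop:rs}
Let $h$ be regular, and fix $j$ and $r$. Under $\mu^{(j)}$, the expected total variation distance between the joint law of the states of $r$ uniformly random variables and the product of their marginals tends to zero.
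\end{proposition}

\subsection{Pinning and Hellinger distance}

For a tuple $b$ of $k-1$ independent uniform literals, let $\psi^u_b$ and $\psi^*_b$ be the functions $\psi^u$ and $\psi^*$ of their states. For $\theta\in[0,\infty)^2$, multiply $\mu^{(j)}$ by Poisson$(\theta_1)$ independent factors $\psi_b^u$ and Poisson$(\theta_2)$ independent factors $\psi^*_b$, and normalize. Call the result $\nu_{j,\theta}$.

We say that a sequence of nonnegative random variables \emph{stays positive} if their reciprocals are tight. The $j$ deleted variables are isolated in $\phi$ with probability at least $e^{-2dj}$, independently of the remaining formula. So $\mu^{(j)}$ inherits regularity, the bound~\eqref{eq:flat} with negligible $\delta$, and the tightness given by Lemma~\ref{lem:tail}. Since $\psi_b^a=1$ when two literals are not false, the normalizing constant of $\nu_{j,\theta}$ stays positive. The maximum density of $\nu_{j,\theta}$ is therefore tight, and $\nu_{j,\theta}$ has the same three properties.

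Choose a size uniformly from $\{0,\dots,T-1\}$, and a block of that many independent uniform variables. Let $y$ denote the states of the block. We use the following fact~\cite{Mon,RT}.

\medskip\noindent\emph{Pinning lemma.} For any measure, consider the conditional law, given $y$, of the states of $r$ further uniform variables. Its expected relative entropy with respect to the product of its marginals is at most $r^2(\log5)/T$.\medskip

\noindent In the rest of this section, $o(1)$ refers to $n\to\infty$ followed by $T\to\infty$, in probability when the quantity is random.

For a nonzero finite measure $\nu$, let $[\nu]$ be the unit vector whose entries are the square roots of the normalized probabilities of the values $y$. Put $[0]=0$ and $\dist(\nu,\nu'):=\|[\nu]-[\nu']\|_2$. Given $\nu$, let $\langle\cdot\rangle$ average over independent $y,y'$ drawn from it. For a function $\Phi$ of $y$, put $\nabla\Phi:=\Phi(y)-\Phi(y')$. If $\Phi\ge0$, put $D(\Phi):=|\nabla\sqrt \Phi|/\sqrt{\langle\Phi\rangle}$, with $0/0=0$. Expanding both sides in terms of $\langle\sqrt\Phi\rangle/\sqrt{\langle\Phi\rangle}$ gives, when $\langle\Phi\rangle>0$,
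\begin{equation}\label{eq:H1}
\dist(\nu,\Phi\nu)^2\le\langle D(\Phi)^2\rangle\le2\dist(\nu,\Phi\nu)^2 .
\end{equation}
The identity $\nabla\sqrt\Phi=\nabla\Phi/(\sqrt{\Phi(y)}+\sqrt{\Phi(y')})$ gives a comparison rule:
\begin{equation}\label{eq:H2}
0\le\Phi_i\le N\Phi\ \text{ and }\ |\nabla\Phi|\le N\sum_i|\nabla\Phi_i|\quad\Longrightarrow\quad D(\Phi)\le N^2\sum_iD(\Phi_i).
\end{equation}

Let $f^\emptyset:=1$, and let $\ell_1,\ell_2,\ell_3$ be independent uniform literals. The quantity that we contract is
\[
K(j,\theta):=\E\sum_{a\in\{\emptyset,*,s\}^3}\dist\big(\nu_{j,\theta},\ f^{a_1}_{\ell_1}f^{a_2}_{\ell_2}f^{a_3}_{\ell_3}\,\nu_{j,\theta}\big)^2\ \le\ 54 .
\]

\subsection{Removing variables and adding clauses}

\begin{lemma}\label{lem:var}
The means $\nu_{j,\theta}(f^{a_1}_{\ell_1}f^{a_2}_{\ell_2}f^{a_3}_{\ell_3})$ stay positive, and
\[
K(j,\theta)\le C\sum_{\theta'}\E\dist(\nu_{j+3,\theta},\nu_{j+3,\theta+\theta'})^2+o(1).
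\]
Here $\theta'$ ranges over at most $C$ fixed vectors with $\theta'_1+\theta'_2\le6d$, and the second measure is obtained from the first by adding independent factors.
\end{lemma}

\begin{proof}
Delete the variables of $\ell_1,\ell_2,\ell_3$. With probability $1-o(1)$, no variable is repeated among these three, their neighbors, the block and the added factors. For a deleted literal $\ell$, let $U$ and $P$ be the products of $\psi^u_b$ and of $\psi^*_b$ over the clauses $\ell\vee b$. Define $U',P'$ in the same way for its negation. Sum over the value of the deleted variable. Up to uniform errors $o(1)$ caused by $e^{-\beta}$ and $h$, this turns $f^\emptyset_\ell$, $f^*_\ell$ and $f^s_\ell$ into
\[
U'(1-\rho P)+\rho PP'+U(1-\rho P'),\qquad U'(1-\rho P)+\rho PP',\qquad U',
\]
respectively. Since $P,P'\le1$ and $0<\rho<1$, every monomial in each expression is at most $C$ times that expression. This property survives multiplying over the three literals and taking conditional expectations given $y$.

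Up to normalization and an event of probability $o(1)$, a monomial times $\nu_{j+3,\theta}$ is a measure $\nu_{j+3,\theta+\theta'}$ as in the statement. Its mass stays positive and is tight. This proves the first assertion, and shows that the uniform errors change distances by $o(1)$. The second assertion follows from~\eqref{eq:H1}, \eqref{eq:H2} and the triangle inequality through $\nu_{j+3,\theta}$.
\end{proof}

\begin{lemma}\label{lem:clause}
Let $\nu=\nu_{j,\theta}$, and let $\psi_b$ be a fresh factor of either type. Then
\begin{align*}
\E\,\big\|[\psi_b\nu]-[\nu]\big\|^2&\le\poly\,4^{-k}K(j,\theta)+o(1),\\
\E\,\big\|\E_b[\psi_b\nu]-[\nu]\big\|^2&\le\poly\,8^{-k}K(j,\theta)+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $R_i^a(y)$ be the conditional mean of $f^a$ at the $i$th literal of $b$, and let $\Psi(y)$ be the corresponding value of $\Psi^u$ or $\Psi^*$. The mass $\nu(\psi_b)$ stays positive. By the pinning lemma, we may therefore replace $[\psi_b\nu]-[\nu]$ by the entrywise product $J\,[\nu]$, where $J:=\sqrt{\Psi/\langle\Psi\rangle}-1$. We must bound $\E_b\langle J^2\rangle$ and $\langle(\E_bJ)^2\rangle$.

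For a set $S$ of three positions in $b$, let $\Delta_S$ be the sum of $D(\prod_{i\in S}R_i^{a_i})$ over $a\in\{\emptyset,*,s\}^S$. Put $\Delta^2:=\E_b\Delta_S^2$, which is a function of $(y,y')$ and does not depend on $S$. By~\eqref{eq:H1}, the pinning lemma and the first part of Lemma~\ref{lem:var},
\begin{equation}\label{eq:Delta}
\langle\Delta^2\rangle\le C,\qquad\E\langle\Delta^2\rangle\le CK(j,\theta)+o(1).
\end{equation}

\emph{A bound valid for every $b$.} Splitting according to the first literals that are not false gives
\[
\Psi^*=\sum_iR_i^*\prod_{l<i}(1-R_l^*),\qquad
\Psi^u=\sum_iR^s_i\prod_{l\ne i}(1-R_l^*)+\sum_{i<i'}R_i^*R_{i'}^*\prod_{l<i',\,l\ne i}(1-R^*_l).
\]
Each term has the form $M\prod_l(1-R_l^*)$, where $M$ involves at most two literals and $M\le C\Psi$. Since $M(y)\nabla R_l^*=\nabla(MR_l^*)-R_l^*(y')\nabla M$, the increment of such a term is at most $k|\nabla M|+\sum_l|\nabla(MR_l^*)|$. Thus~\eqref{eq:H2} yields
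\begin{equation}\label{eq:crude}
|\nabla J|+|\nabla\Psi|\le CD(\Psi)\le\poly\sum_S\Delta_S .
\end{equation}

\emph{A bound for typical $b$.} The values $y$ of probability below $1/n$ have total probability at most $5^T/n$. As $\langle\Psi\rangle$ stays positive, they contribute $o(1)$ below, and we discard them. For every other $y$, the bound~\eqref{eq:flat} applies to $\nu(\cdot\mid y)$, and so~\eqref{eq:omega} applies over the choice of $b$.

Change the arguments of $\Psi$ from $y$ to $y'$ one at a time. By~\eqref{eq:psi}, the $i$th change is at most $C\omega_i\,(D(R_i^*)+D(R_i^s))$, where $\omega_i$ depends only on the other literals. Hence
\[
\E_b|\nabla\Psi|^2\le\poly\,4^{-k}\Delta^2 .
\]
Call $b$ \emph{typical} if $\Psi(y)$, $\Psi(y')$ and $\langle\Psi\rangle$ are all within $2^{-k/2}$ of $1$. For such $b$ we have $\nabla J=(\frac12+O(2^{-k/2}))\nabla\Psi$. Apply~\eqref{eq:psi} to the positions outside $S$, and then Markov's inequality to the tenth moment in~\eqref{eq:omega}. This shows that, whatever the literals in $S$ are, $b$ is atypical with probability at most $\poly2^{-5k}$. Using~\eqref{eq:crude} for atypical $b$, we get
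\begin{equation}\label{eq:J}
\E_b|\nabla J|^2\le\poly\,4^{-k}\Delta^2,\qquad
|\E_b\nabla J|\le\tfrac12|\nabla\E_b\Psi|+\poly\,2^{-3k/2}\Delta .
\end{equation}

By multilinearity, $\E_b\Psi(y)$ is a fixed polynomial in the conditional means of $n_*/n$ and $n_o/n$, up to $o(1)$. Regularity gives $\langle|\nabla\E_b\Psi|^2\rangle=o(1)$. Finally, $\langle J^2\rangle\le\langle|\nabla J|^2\rangle$ by~\eqref{eq:H1}, and $\langle J\rangle=-\langle J^2\rangle/2$. Hence
\[
\langle(\E_bJ)^2\rangle=\tfrac12\langle|\E_b\nabla J|^2\rangle+\tfrac14\big(\E_b\langle J^2\rangle\big)^2 .
\]
Both claims now follow from~\eqref{eq:Delta} and~\eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rs}]
Let $\bar K:=\sup_{j,\theta}\limsup_T\limsup_nK(j,\theta)$. The process $t\mapsto[\nu_{j+3,\theta+t\theta'}]$ on $[0,1]$ jumps at rate at most $6d$. Split it into a martingale and a drift. The first bound of Lemma~\ref{lem:clause} controls the quadratic variation, and the second controls the drift. By Lemma~\ref{lem:var} and the reverse Fatou lemma,
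\[
\bar K\le\poly\,\big(d\,4^{-k}+d^2\,8^{-k}\big)\,\bar K .
\]
Since $d\le k2^k$, this forces $\bar K=0$.

Take $\theta=0$. On average over $\ell$, the conditional means $R^*_\ell(y)$ and $R^s_\ell(y)$ are then within $o(1)$ of the unconditional ones. Because $\rho>0$, these two numbers for a literal and for its negation determine its marginal by a fixed affine map. So conditioning on $y$ changes the marginals by $o(1)$, and the pinning lemma finishes the proof.
\end{proof}

\section{Message-passing on the limiting tree}\label{sec:tree}

\subsection{Fixed points near the first-moment maximizer}

Given a law $Q$ on messages, let $z$ be the sum of Poisson$(d)$ independent samples. Call $Q$ \emph{close} if $\E|z-\hat z|^2$ is negligible. One round of BP on the Poisson tree replaces $Q$ by the law $\mathcal TQ$ of
\[
\Gamma\big(F(z_1,z_1'),\dots,F(z_{k-1},z_{k-1}')\big),
\]
where all the arguments are independent copies of $z$.

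For a coupling $(\zeta,\tilde\zeta)$ of two laws, put $e:=d\,\E(\tilde\zeta-\zeta)$ and $v^2:=d\,\E|\tilde\zeta-\zeta|^2$. These are the mean and the total variance of $\tilde z-z$. Running both recursions on the same tree gives a new coupling, with parameters $e^+$ and $v^+$.

\begin{lemma}\label{lem:lin}
For any coupling of two close laws, $\ |e^+-\cA e|+v^+\le\xi\,(|e|+v)$.
\end{lemma}

\begin{proof}
Interpolate linearly between the two collections of inputs, and let $\partial_j$ denote the derivative in $(z_j,z'_j)$. Along the interpolation, different $j$ remain independent, and all inputs remain at negligible $L^2$ distance from $\hat z$.

By~\eqref{eq:field}, the triple $(R^u,R^*,R^s)$ equals $(e^B(e^{A'}-\rho),\ e^{B'}(e^A-\rho)+\rho,\ e^{A+B'})$ divided by the sum of its first two entries. On $A,A'\ge0$, the logarithmic derivatives of these three functions are at most $C$, as are the first two derivatives of $p$ and $g$. Each $\Psi$ can be written as a multilinear polynomial in these triples with nonnegative coefficients, so $|\partial_j\log\Psi|\le C$.

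Form $\omega_j$ from the arguments other than $j$. We use~\eqref{eq:psi} when $C\omega_j\le1/2$, and the last bound otherwise. This gives
\[
|\partial_j\Gamma|\le C\omega_j,\qquad|\partial_j\Gamma-\partial_j\Gamma_0|\le C\omega_j^2 .
\]
Now $\omega_j$ is independent of the $j$th input. By~\eqref{eq:omega}, we have $(v^+)^2\le d\poly4^{-k}(|e|+v)^2$, and replacing $\Gamma$ by $\Gamma_0$ changes $e^+$ by at most $d\poly4^{-k}(|e|+v)$.

Each entry of $\partial_j\Gamma_0$ is a sum of at most $k$ products of independent factors, at least $k-3$ of which are values of $p$. Take expectations, and replace the factors one at a time by their values at $(\hat z,\hat z)$, using the Cauchy--Schwarz inequality for the $j$th. The total error is at most $d\poly2^{-k}\xi\,(|e|+v)$, and what remains is $\cA e$.
\end{proof}

\begin{lemma}\label{lem:fix}
There is at most one close law $Q$ with $\mathcal TQ=Q$. If it exists, then:
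\begin{enumerate}
\item[(a)] In ranges (I) and (III), the second coordinate vanishes $Q$-almost surely.
\item[(b)] There is a constant message $\zeta^0$ such that iterating the coupling of $Q$ with $\zeta^0$ gives $|e_t|+v_t\le\xi2^{-t}$ for all $t$. In ranges (I) and (III), its second coordinate is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Couple two close fixed points and iterate. The vector $e$ depends only on the two laws, so it never changes. Lemma~\ref{lem:lin} gives $\limsup v_t\le2\xi|e|$, and then $|(\mathrm{Id}-\cA)e|\le2\xi|e|$. By~\eqref{eq:A}, $e=0$. So $v_t\to0$, and the laws agree.

(a) Couple $\zeta=(A,B)\sim Q$ with $\tilde\zeta=(A,0)$. The law of $\tilde\zeta$ is close because $\hat B=0$, and $e$ has the form $(0,e_{(2)})$. After one round, the first message again has law $Q$, and by Theorem~\ref{thm:mmw} the other again has second coordinate zero. Thus $e^+_{(2)}=e_{(2)}$ and $v^+\ge v$. Lemma~\ref{lem:lin} yields
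\[
|1-\cA_{22}|\,|e|+v\le\xi\,(|e|+v).
\]
In both ranges $|1-\cA_{22}|\ge1/2$, so $v=0$.

(b) In ranges (I) and (II), take $\zeta^0=\hat z/d$. Since $G(\hat z)=\hat z$, we have $|\zeta^0|\le\poly2^{-k}$, and so $N_t:=|e_t|+v_t$ is negligible at $t=0$. As long as the laws are close, Lemma~\ref{lem:lin} gives
\[
N_{t+1}\le\poly N_t,\qquad N_{t+2}\le(\|\cA^2\|+\xi\poly)N_t\le N_t/4 .
\]
By induction $N_t\le\poly N_02^{-t}$, which also keeps the laws close.

In range (III), start from $\zeta^0=(u/d,0)$, where $u$ is within $1$ of the mean of the first coordinate of $z$. All second coordinates vanish, so $e_t$ is a real function of $u$. There is a negligible $\delta$ with $v_0\le\delta$ for all these $u$. We construct nested closed intervals $I_t$ such that $|e_t|,v_t\le\delta2^{-t}$ on $I_t$, and $e_t$ takes both values $\pm\delta2^{-t}$ there. Let $I_0=\{|e_0|\le\delta\}$. Given $I_t$, Lemma~\ref{lem:lin} applied to two starting values shows that $e_{t+1}$ is continuous on $I_t$. The lemma also gives
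\[
|e_{t+1}-\cA_{11}e_t|+v_{t+1}\le\delta2^{-t-1}\qquad\text{on }I_t .
\]
As $\cA_{11}\ge3$, the intermediate value theorem provides $I_{t+1}$. Any $u\in\bigcap_tI_t$ works.
\end{proof}

\subsection{Identification of the marginals}

Let $\mathbb T_t$ consist of the clauses that contain a variable within distance $t$ of variable $1$, where variables sharing a clause are at distance one. For fixed $t$, it converges in law to the corresponding part of a tree in which each literal has Poisson$(d)$ child clauses.

\begin{lemma}\label{lem:local}
The close fixed point $Q$ exists, and $h=0$ is regular. For every regular $h$ and fixed $t$, the pair formed by $\mathbb T_t$ and the $\mu_h$-marginal of variable $1$ converges in law. Its limit is the Poisson tree together with the root field that BP computes when the outermost clauses send independent messages of law $Q$.
\end{lemma}

\begin{proof}
\emph{Regular sequences exist.} The partial derivatives of $n^{-1}\E\log Z_h$ lie in $[0,1]$. Its pure second derivatives are $n$ times the two expected variances. Hence these variances average to $O(n^{-3/4})$ over any square whose side is of order $n^{-1/4}$. So for every unit vector $u$ and every $\eta\in(0,1)$, there is a regular sequence $h_n=n^{-1/4}u_n$ with $|u_n-u|\le\eta$.

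\emph{Subsequential limits.} Fix a regular $h$, and let $\pi_n$ be the empirical law of the marginals of all literals. Pass to a subsequence along which $\pi_n$ converges in law to a possibly random $\pi$. Put $X(m):=-\log R^*(m)$. Lemma~\ref{lem:tail}, Fatou's lemma and Proposition~\ref{prop:rough} show that, almost surely,
\begin{equation}\label{eq:pi}
\int X^2\,d\pi<\infty,\qquad\int(p-\hat p)^2\,d\pi\le\xi,\qquad\Big|\int g\,d\pi-\hat g\Big|\le\xi .
\end{equation}

Expose $\mathbb T_t$ and delete its $j$ interior variables. The remaining measure is a copy of $\mu^{(j)}$, in which the boundary literals are uniformly placed. Restoring $\mathbb T_t$ multiplies it by a function of the boundary states, which is bounded given the tree. The mean of this function stays positive: if no boundary literal is false, we can set every interior variable to $*$.

Apply Proposition~\ref{prop:rs} to the boundary together with one more uniform variable. It has two consequences. First, restoring $\mathbb T_t$ changes the empirical law of the marginals by $o(1)$. Second, up to $o(1)$, the root marginal is the one obtained from independent boundary states, and BP computes this exactly on a tree. That computation is continuous in the boundary marginals wherever they have $R^*>0$. We thus obtain the claimed convergence, jointly with $\pi_n\to\pi$, but with $Q$ replaced by the law $Q_\pi$ of $\Gamma(m_1,\dots,m_{k-1})$ for independent $m_i\sim\pi$.

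Given $\pi_n$, the marginal of a uniform literal has law $\pi_n$. The case $t=0$ therefore shows that, almost surely, $\pi$ is the law of $F(z,z')$ built from $Q_\pi$. Hence $\mathcal TQ_\pi=Q_\pi$.

\emph{Closeness.} Form $\omega$ from $m_3,\dots,m_{k-1}$. By~\eqref{eq:psi},
\[
|\Gamma|\le C\omega\,\big(1+X(m_1)+X(m_2)\big),\qquad|\Gamma-\Gamma_0|\le C\omega^2\big(1+X(m_1)+X(m_2)\big).
\]
Take expectations given $\pi$. By~\eqref{eq:pi}, $d\,\E\Gamma_0$ is at negligible distance from $G(\hat z)=\hat z$. The sum $z$ has mean $d\,\E\Gamma$ and total variance $d\,\E|\Gamma|^2$. With~\eqref{eq:omega}, this gives $\E|z-\hat z|^2\le\xi(1+\E X^2)<\infty$. Conversely, \eqref{eq:field} gives $X(F(z,z'))\le C(1+|z|+|z'|)$, so $\E X^2\le\poly+C\,\E|z-\hat z|^2$. Together these show that $Q_\pi$ is close. By Lemma~\ref{lem:fix}, $Q_\pi$ is a deterministic law $Q$, the same for all subsequences and all regular sequences.

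\emph{Removing the fields.} Let $\mathbf n=(n_*,n_o)/n$. We have shown that there is a constant $\bar{\mathbf n}$ to which $\mathbf n$ converges in probability under every regular sequence. Take $h_n=n^{-1/4}u_n$ as in the first step. Tilting by $h_n$ stochastically increases $u_n\cdot\mathbf n$, so
\[
\mu_0\big(u\cdot(\mathbf n-\bar{\mathbf n})>3\eta\big)\le\mu_0\big(u_n\cdot(\mathbf n-\bar{\mathbf n})>\eta\big)\le\mu_{h_n}\big(u_n\cdot(\mathbf n-\bar{\mathbf n})>\eta\big)\to0
\]
in probability. Since $u$ and $\eta$ are arbitrary, $h=0$ is regular.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:rough}, we may replace $p_W$ by $\mu_0$.

(a) Take $\zeta^0$ from Lemma~\ref{lem:fix}. When $\mathbb T_t$ is a tree, $F^t_1$ is the root field obtained when the outermost clauses send $\zeta^0$. By Lemma~\ref{lem:local}, the true marginal is, in the limit, the root field obtained when they send independent samples from $Q$. The map $F$ is $C$-Lipschitz, and the variables are exchangeable. Hence
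\[
\limsup_n\E\,\Err(F^t)\le C(|e_t|+v_t)\le2^{-t}.
\]

(b) If $B=B'=0$, then $g(F(z,z'))=0$ by~\eqref{eq:pg} and~\eqref{eq:field}. So both claims follow from Lemmas~\ref{lem:fix} and~\ref{lem:local}, together with Theorem~\ref{thm:mmw}.

(c) For the same reason, messages satisfying~\eqref{eq:restr} give $g=0$ at every literal. In range (II), however, $\hat\tau\ge\frac\rho2k^{\epsilon-1}$ and $\hat q\le2\exp(-k^{\epsilon/2})$. By Proposition~\ref{prop:rough}, the true marginals have $\avg_\ell g\ge ck^{\epsilon-1}$ with probability tending to one. As $g$ is $C$-Lipschitz, $\Err(F)\ge1/k$ for large $k$. \qed

\section{Conclusion}\label{sec:conc}

For large $k$, the formal equivalence between $\SP(\rho)$ and belief propagation extends to the true marginals of the extended MRF in two ranges of density, and fails to do so between them. Several cases remain open. Our proof needs $k\ge k_0(\rho,\epsilon)$, so it says nothing about $k=3$. It also excludes $\rho=1$, where adding a clause can turn a weight of zero into a positive one. Finally, we have located the two transitions only to first order, and have treated only a Poisson number of clauses.

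\appendix

\section{Proof of Lemma~\ref{lem:s}}\label{app:s}

Write $\Lambda=\log k$ and $\sigma_1=10\Lambda/k$. On $[\sigma_1,1]$, the function $\lambda$ and its first two derivatives are $o_k(1)$. There $s$ differs by $o_k(1)$, together with two derivatives, from $H(\sigma)+\sigma\log\rho+(1-\sigma)\log(2-2\rho)$. The latter function has second derivative at most $-4$, and maximum $\log(2-\rho)$ at $\rho/(2-\rho)$. On $[0,\sigma_1]$ we have
\begin{equation}\label{eq:small}
s(\sigma)=\log(2-2\rho e^{-\lambda})-\iota(\sigma)+o_k(1).
\end{equation}

\paragraph{Range (I).} By~\eqref{eq:small}, $s\le\log(2-\rho)-c$ on $[0,\sigma_1]$. So the maximizer is $\rho/(2-\rho)+o_k(1)$, and strong concavity on $[\sigma_1,1]$ gives the quadratic bound. At the maximizer $\lambda$ is negligible, and $\tau,q\in[c,C]$. Then~\eqref{eq:sprime} vanishes only if $\tau=q$.

\paragraph{Range (II).} Here $s(0)\ge\log(2-\rho)+c$, while $s\le\log(2-\rho)+o_k(1)$ wherever $\lambda\le\log2$. The remaining interval $\{\lambda\ge\log2\}$ lies in $[0,\sigma_1]$, and on it $\tau\ge\frac\rho2k^{\epsilon-1}\ge2q$. So there $s'\le\log(C/\sigma)-ck^\epsilon$, which is at most $-1$ once $\sigma\ge\sigma_2:=\exp(-k^{\epsilon/2})$. On $(0,\sigma_2]$ we have $s''\le-1/\sigma+\poly\le-1$, and $s'(0+)=+\infty$. The claims follow.

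\paragraph{Range (III).} Where $\lambda\ge1$, put $u:=\log(L/\lambda)$. Then $u\le\Lambda$ and $u=(1+o_k(1))k\sigma$. Consider first the interval $I$ on which $1\le\lambda\le(1+\epsilon/8)\Lambda$. There $u\ge\epsilon/2$. The function $\lambda\log(L/\lambda)$ is concave in $\lambda$ and large at both ends of $I$, so $\gamma=(1+o_k(1))\lambda u$ tends to infinity uniformly on $I$. The function $B:=\log(\tau/q)$ satisfies
\[
\frac{dB}{d\sigma}=\frac{\chi\gamma-1}{\sigma(1-\sigma)}\ge1,\qquad B=\Lambda-\lambda+O(\log\Lambda)\qquad\text{on }I .
\]
So it has a unique zero $\hat\sigma$ in $I$, and $\hat\lambda=\Lambda+O(\log\Lambda)$. Rewrite~\eqref{eq:sprime} as
\[
s'=B\Big(1-\frac{2\gamma}{1-\sigma}\cdot\frac{e^B-1}{B}\Big).
\]
If $B\ge0$, the last fraction is at least $1$. If $B<0$, it is at least $1/(1+|B|)$, and $\lambda\ge\hat\lambda$ gives $\gamma\ge\epsilon\Lambda/3\ge1+|B|$. In both cases the bracket is at most $-1$. Hence $s(\sigma)\le\hat s-(\sigma-\hat\sigma)^2/2$ on $I$.

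Next let $\sigma=\hat\sigma$, or let $\lambda\ge(1+\epsilon/8)\Lambda$. In both cases $ke^{-\lambda}=O(1+u)$ and $kH(\sigma)=(1+o_k(1))u\Lambda+O((1+u)\log\Lambda)$. The definition of $s$ then gives
\[
k(\log2-s)=(1+o_k(1))\big(\lambda+u(2\lambda-\Lambda)\big).
\]
At $\hat\sigma$ this is the stated formula. For $\lambda=x\Lambda$ with $x\ge1+\epsilon/8$, its ratio to the value at $\hat\sigma$ is
\[
(1+o_k(1))\,\frac{x+(2x-1)u}{1+\log x+u}\ \ge\ 1+c ,
\]
so $s\le\hat s-c\Lambda/k$. Finally, where $\lambda\le1$, the estimates at the start of this appendix give $s\le\log2-c$, whereas $\hat s=\log2-o_k(1)$. \qed

\section{Proofs of the rough estimates}\label{app:rough}

\subsection{Proof of Lemma~\ref{lem:pairs}}

Choose $\delta_1<1/2$ with $H(\delta_1)=\frac12\log(2-\rho)$. The sum of $\E w(x)\,\E w(x')$ over all pairs is at most $e^{2n\hat s+o(n)}$, and its terms are equal.

Suppose first that $r(x,x')\le(1-\delta_1)/2$. The number $N$ of clauses critical for both assignments is Poisson, with mean at most $5k^2(1-\delta_1)^{k-2}n$. Remove these clauses. The two resulting weights and $N$ are independent, because they depend on disjoint sets of clauses. Each original weight is at most $C^N$ times the new one, and equals it when $N=0$. It follows that
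\[
\E\,w_t(x)w_t(x')\le\frac{\E\,C^{2N}}{\Pr[N=0]^2}\ \E w(x)\,\E w(x')\le e^{\xi_0n}\,\E w(x)\,\E w(x')
\]
with $\xi_0=Ck^2(1-\delta_1)^k$. By Hoeffding's inequality for the hypergeometric and binomial laws, the fraction of pairs with $r(x,x')>r(x)r(x')+\delta$ is at most $2e^{-c\delta^2n}$. This gives the required bound for these pairs.

The remaining pairs agree on at least $(1-\delta_1)n$ non-star variables. They form a fraction at most $2^{-n}e^{nH(\delta_1)}$ of all pairs. Let $W$ equal $1-\rho$ with probability $e^{-\lambda}$, and $1$ otherwise. By Jensen's inequality and the independence in Section~\ref{sec:first},
\[
\frac{\E w_t(x)^2}{(\E w(x))^2}\le e^{n\iota(\sigma)+o(n)}\Big(\frac{\E W^2}{(\E W)^2}\Big)^n .
\]
By Lemma~\ref{lem:s}, $\iota(\sigma)=o_k(1)$. In range (I) the ratio in parentheses is $1+o_k(1)$. In the other ranges $e^{-\lambda}\le1/2$, so it is at most $1/\E W\le2/(2-\rho)$. By the Cauchy--Schwarz inequality, these pairs contribute at most
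\[
\exp\big(n[2\hat s-\tfrac12\log(2-\rho)+o_k(1)]+o(n)\big),
\]
which is also within the required bound. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $\cP$ be a set of $j\le\log^2n$ literals on distinct variables. Thin $\phi_t$ by keeping each clause that meets these variables independently, with any prescribed probability depending on the clause. Let $\nu$ be the normalized weight of the thinned formula, conditioned on no literal of $\cP$ being false. We call $\nu$ a \emph{$j$-modification}. Let $x_j$ be the supremum of the $L^5$ norm of
\[
X_\nu(\ell):=-\log\nu(\ell\text{ is not false})
\]
over all deterministic choices of $\cP$, of the thinning probabilities, and of a literal $\ell$ on a new variable. By the chain rule, it suffices to prove $x_j\le Ck2^k$ for each fixed $j$.

Flipping a variable of degree $N$ between $0$ and $1$ preserves $n_*$, and changes the weight by a factor at most $e^{2\beta(N+1)}$. This has two consequences. First, $x_j\le Ck2^k\beta$ for all $j$. Second, when all degrees are at most $\log^2n$, every modification has density at most $e^{C\beta\log^4n}$ with respect to $\mu$. So~\eqref{eq:good} holds for any given modification with overwhelming probability.

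Fix $\nu$ and $\ell$, and remove the $N$ clauses that contain the variable of $\ell$. This reduces the total weight by a factor at most $C^N$. The variable is now isolated, so requiring that $\ell$ is not false costs a further factor at most $2$. Keep this requirement, and restore the clauses at independent uniform times in $[0,1]$. The measure $\nu_s$ at time $s$ is a $(j+1)$-modification. A clause $c$ arriving at time $s$ lowers the logarithm of the total weight by at most $Y:=\max(0,-\log\nu_s(\psi_c))\le\beta$. If $S_s$ is the sum of these losses up to time $s$, then
\begin{equation}\label{eq:XS}
X_\nu(\ell)\le\log2+CN+S_1 .
\end{equation}

Let $c$ be uniform among the clauses containing the variable of $\ell$, and independent of $\nu_s$. Except with probability $O((j/n)^{k-2})$, it has two literals $\ell_1,\ell_2$ on new variables; take the first two. Then
\[
Y\le X_{\nu_s}(\ell_1)+X_{\nu'}(\ell_2),
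\]
where $\nu'$ is the $(j+2)$-modification obtained by also requiring that $\ell_1$ is not false. Sum over the possible positions of $\ell_1$ and $\ell_2$, and apply~\eqref{eq:good} given these two literals and that of $\ell$. The exceptional events contribute $o(1)$, because $Y\le\beta$. We obtain
\[
\|Y\|_5\le y:=C+\poly\,2^{-6k/5}\max(x_{j+1},x_{j+2}).
\]

The clauses arrive as a Poisson process, whose intensity is at most $2d$ times this uniform law. By H\"older's inequality,
\[
\frac{\mathrm d}{\mathrm ds}\,\E S_s^5\le10\,d\,(\|S_s\|_5+y)^4\,y .
\]
So $\|S_s\|_5$ grows at rate at most $32dy$ once it exceeds $y$, and $\|S_1\|_5\le(1+32d)y$. Since $d\le k2^k$, inequality~\eqref{eq:XS} gives
\[
x_j\le Ck2^k+\tfrac12\max(x_{j+1},x_{j+2})\qquad\text{for }j\le\log^2n-2 .
\]
For fixed $j$, iterate this $\lfloor\frac13\log^2n\rfloor$ times and then use the bound $Ck2^k\beta$. The last term tends to zero, which proves the lemma. \qed

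\end{document}
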